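# The pull-in range of high-gain PLLs with square and other nonsmooth waveforms at large carrier frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order PLL with a multiplier phase detector and a PI or high-gain lead-lag filter is studied in the signal space, without passing to the baseband model. Both waveforms are piecewise smooth but not smooth, and the phase detector characteristic has zero mean and nondegenerate zeros. The initial VCO detuning is confined to the same interval as the frequency error. For fixed proportional and integral gains, we find the leading term of the pull-in frequency, with its exact constant, as the carrier frequency $\Omega$ tends to infinity. For square waveforms and a PI filter with proportional gain $a$ it is $(a\Omega^2/6)^{1/3}$, whereas the baseband model predicts an infinite range. The obstruction is a stable false lock at a fractional harmonic.

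## I. INTRODUCTION

A basic question about a phase-locked loop (PLL) is how large a frequency error it can overcome. The classical theory [1]–[3] answers it within the baseband model, where the product of two signals is replaced by its mean value, the phase detector (PD) characteristic. The hold-in, pull-in and lock-in ranges of this model were defined rigorously in [4].

Square waveforms give the triangular characteristic. For this characteristic and a lead-lag filter, the pull-in range was studied in [5]–[7], and the conservative lock-in range was computed by Blagov, Kuznetsov, Lobachev, Yuldashev and Yuldashev [8]. At high gain the pull-in frequency is described by the square-root formula of Richman [10] (see [11] for general characteristics). With a proportional-integral (PI) filter the baseband pull-in range is infinite [2], [9].

These results are meant to describe a circuit, and they are transferred to it by averaging. The PD characteristic for general waveforms was derived in [12]. Standard averaging, however, covers bounded frequency errors and bounded times, and high-gain pull-in involves neither. A simulation in which the two models disagree was given in [13], together with a call for a rigorous foundation.

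In this article we determine the asymptotics of the pull-in range of the signal-space model. The carrier frequency $\Omega$ and the DC gain tend to infinity at arbitrary relative rates, while the proportional and integral gains are fixed. The waveforms satisfy assumptions (A1), (A2) below, and the initial filter state is restricted as in Definition 2. With a PI filter the pull-in frequency has order $\Omega^{r/(r+1)}$, where $r\ge2$ measures the smoothness of the waveforms. It is therefore a vanishing fraction of the carrier frequency. For the square-wave loop of [8], $r=2$, and Richman's formula is asymptotically correct if and only if the DC gain is $o(\Omega^{4/3})$.

Some ingredients of the mechanism are known. Designers know that a multiplier has a nonzero mean output at rational frequency ratios, and that a small offset can cancel the pull-in voltage [3], [14]. Capture into resonance is a classical subject of averaging theory [15]. To our knowledge, the resulting law for the pull-in range, and the proof that every trajectory locks below it, are new.

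## II. MATHEMATICAL MODEL IN THE SIGNAL SPACE

Let $f(\psi)$, with $\psi=\Omega t+\psi(0)$, be the reference signal, and let $g(\varphi)$ be the signal of the voltage-controlled oscillator (VCO). The PD output is $u=f(\psi)g(\varphi)$. For square waveforms this is the XOR detector. We write the product of the VCO gain and the filter transfer function as

$$K_{\rm vco}F(s)=a+\frac{b}{s+\lambda},\qquad a>0,\quad b>0,\quad \lambda\ge0 .$$

The PI filter has $\lambda=0$. The lead-lag filter $F(s)=\frac{1+\tau_2s}{1+(\tau_1+\tau_2)s}$ has

$$a=\frac{K_{\rm vco}\tau_2}{\tau_1+\tau_2},\qquad b=\frac{K_{\rm vco}\tau_1}{(\tau_1+\tau_2)^2},\qquad \lambda=\frac1{\tau_1+\tau_2},$$

and its DC loop gain is $K_{\rm vco}=a+b/\lambda$.

With the filter state $x$ measured in units of VCO detuning, the loop obeys

$$\dot x=-\lambda x+bu,\qquad \dot\varphi=\omega_{\rm vco}^{\rm free}+x+au .$$

Introduce the frequency error $\omega=\Omega-\omega_{\rm vco}^{\rm free}$, the phase error $\theta=\psi-\varphi$, and the beat frequency $y=\omega-x$. Then

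$$\dot\theta=y-au,\qquad \dot y=\lambda(\omega-y)-bu,\qquad u=f(\psi)\,g(\psi-\theta).\tag{1}$$

The baseband model is obtained by replacing $u$ with

$$v(\theta)=\frac1{2\pi}\int_0^{2\pi}f(\phi+\theta)g(\phi)\,d\phi .$$

We make two assumptions.

**(A1)** The functions $f,g$ are real and $2\pi$-periodic, and at least one has zero mean. Each is $C^\infty$ outside finitely many *break points* per period, where all derivatives have one-sided limits. Neither is $C^\infty$ everywhere. The lowest derivatives having a jump are $f^{(r_1-1)}$ and $g^{(r_2-1)}$, and we put $r=r_1+r_2\ge2$.

The function $v$ is then Lipschitz and has zero mean. If $f(\cdot+\theta)$ and $g$ have no common discontinuity, then

$$v'(\theta)=-\frac1{2\pi}\int_{[0,2\pi)}f(\phi+\theta)\,dg(\phi).\tag{2}$$

**(A2)** At each zero $\theta_*$ of $v$, the functions $f(\cdot+\theta_*)$ and $g$ have no common discontinuity, and $v'(\theta_*)\ne0$.

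We consider (1) in the domain $y<\Omega-a\sup|f|\sup|g|$, where both phases increase. There, solutions are concatenations of smooth arcs, are unique in both time directions, and depend continuously on the initial data. All solutions used below satisfy $|y|=o(\Omega)$ and stay in this domain.

**Definition 1.** A *locked state* is a solution $(\theta,y)\in\mathbb R^2$ of (1) with period $2\pi/\Omega$. A solution *acquires lock* if it tends to a locked state. For coprime positive integers $p\ne q$, a *$p:q$ false lock* is a solution with $y(t+T)=y(t)$ and $\varphi(t+T)=\varphi(t)+2\pi p$, where $T=2\pi q/\Omega$.

**Definition 2.** The *pull-in frequency* $\omega_p$ is the supremum of those $R$ for which every solution with $|\omega|\le R$, $|x(0)|\le R$ and arbitrary initial phases acquires lock.

Thus the reference and the VCO may start anywhere in one band around the free-running frequency. A restriction on the initial filter state was proposed in [4, Remark 5]. Corollary 1(i) below shows that some restriction is necessary in the signal space.

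## III. RESONANCES AT FRACTIONAL HARMONICS

Let $f_m,g_m$ be the Fourier coefficients of the waveforms, and let $p\ne q$ be coprime positive integers. If the VCO runs at the constant frequency $p\Omega/q$, then $\chi=p\psi-q\varphi$ is constant and the mean PD output is

$$v_{p,q}(\chi)=\frac1{2\pi p}\int_0^{2\pi p}f\Big(\frac{q\phi+\chi}{p}\Big)g(\phi)\,d\phi=\sum_{j\ne0}f_{jp}\,g_{-jq}\,e^{ij\chi}.\tag{3}$$

Let $\alpha$ and $\beta$ run over the break points of $f$ and $g$ in one period. Denote by $J_\alpha$ and $I_\beta$ the corresponding jumps of $f^{(r_1-1)}$ and $g^{(r_2-1)}$. The periodic Bernoulli function $B_r(\chi)=\sum_{j\ne0}(ij)^{-r}e^{ij\chi}$ is Lipschitz and is a polynomial on $(0,2\pi)$. Define

$$V_{p,q}(\chi)=\frac{(-1)^{r_2}}{4\pi^2|q-p|^r}\sum_{\alpha,\beta}J_\alpha I_\beta\,B_r(\chi-p\alpha+q\beta),$$

$$C=\sup_{p,q}\ \max_\chi\ \big[\operatorname{sgn}(p-q)\,V_{p,q}(\chi)\big].\tag{4}$$

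The function $V_{p,q}$ has zero mean and is polynomial between the points of the set $\Sigma_{p,q}=\{p\alpha-q\beta\}+2\pi\mathbb Z$.

**Lemma 1.** *Assume (A1).*

*(i) $0<C<\infty$.*

*(ii) As $p/q\to1$, the function $|1-p/q|^{-r}v_{p,q}-V_{p,q}$ tends to zero uniformly, and so does its derivative outside $\Sigma_{p,q}$.*

*(iii) Fix a coprime pair $p_0\ne q_0$. As $Q\to\infty$, there are coprime pairs with $q-p=q_0-p_0$ and $q/Q\to1$ such that $p\alpha-q\beta\to p_0\alpha-q_0\beta \pmod{2\pi}$ for all $\alpha,\beta$.*

*Proof.* (i) The functions $V_{p,q}$ are uniformly bounded. By the Vandermonde determinant, $\sum J_\alpha e^{-im\alpha}\ne0$ for infinitely many $m>0$, and $\sum I_\beta e^{in\beta}\ne0$ for infinitely many $n>0$. Take such $m\ne n$ and write $m=jp$, $n=jq$ with $p,q$ coprime. The $j$-th Fourier coefficient of $V_{p,q}$ is nonzero, so $V_{p,q}$ takes both signs.

(ii) Integration by parts gives

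$$f_m=\frac1{2\pi(im)^{r_1}}\sum_\alpha J_\alpha e^{-im\alpha}+O(|m|^{-r_1-1}),\tag{5}$$

and similarly for $g$. Hence the $j$-th Fourier coefficient of $p^{r_1}q^{r_2}v_{p,q}-|q-p|^rV_{p,q}$ is $O(|j|^{-r-1}/\min(p,q))$. Since $r\ge2$, the $C^1$ norm of this difference is $O(1/\min(p,q))$. Finally, $p/q\to1$ forces $p,q\to\infty$.

(iii) Put $d=q_0-p_0$, $q=q_0+dn$ and $p=q-d$. These pairs are coprime. Consider the rotation of a torus by the vector $(d(\alpha-\beta))_{\alpha,\beta}$. Its return times $n$ to any neighbourhood of zero have bounded gaps. It suffices to shrink the neighbourhood slowly as $Q$ grows. ∎

## IV. PULL-IN RANGE

At a large beat frequency $Y$ two small effects compete. The proportional path produces the classical pull-in voltage $\sigma/Y$, where

$$\sigma=a\,\overline{v^2},\qquad \overline{v^2}=\frac1{2\pi}\int_0^{2\pi}v^2\,d\theta .$$

A resonance can oppose it with a voltage of about $C|Y/\Omega|^r$. The two are equal at $Y=Y_*$, and we measure the DC gain on the corresponding scale:

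$$Y_*=\Big(\frac{\sigma\,\Omega^r}{C}\Big)^{1/(r+1)},\qquad \gamma=\frac{b\sigma}{\lambda Y_*^2}\in(0,\infty].\tag{6}$$

Put

$$\rho(\gamma)=\min_{s>0}\max\Big\{\frac s2,\ s+\gamma\Big(\frac1s-s^r\Big)\Big\},\qquad \rho(\infty)=\frac12 .\tag{7}$$

This function is positive and continuous on $(0,\infty]$, and

$$\rho(\gamma)\le1,\qquad \rho(\gamma)<2\sqrt\gamma,\qquad \rho(\gamma)\sim2\sqrt\gamma\quad(\gamma\to0).\tag{8}$$

The inequalities follow by taking $s=1$ and $s=\sqrt\gamma$. A minimizer satisfies $s\le4\sqrt\gamma$, so $s^r=o(1/s)$ there as $\gamma\to0$, which gives the asymptotics.

**Theorem 1.** *Fix $a,b>0$ and waveforms satisfying (A1), (A2). Let $\Omega\to\infty$ and $\lambda\to0$ at arbitrary relative rates, with $\lambda=0$ allowed. Then the pull-in frequency of model (1), in the sense of Definition 2, satisfies*

$$\omega_p=(1+o(1))\,R_0,\qquad R_0=Y_*\,\rho(\gamma).\tag{9}$$

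**Theorem 2.** *Fix $a,b>0$, waveforms satisfying (A1), (A2), and numbers $\varepsilon,\gamma_0>0$. For all sufficiently large $\Omega$ and all $\lambda\ge0$ with $\gamma\ge\gamma_0$, there is a frequency error $|\omega|\le(1+\varepsilon)R_0$ for which (1) has an exponentially stable false lock with $|x(t)|\le(1+\varepsilon)R_0$.*

The proofs are in Appendices B and C. Both rest on the estimates of Appendix A, which determine the mean PD output to within $o(1/|Y|)$ even for discontinuous waveforms.

**Corollary 1.** *Under the assumptions of Theorem 1 the following hold.*

*(i) For the PI filter, $\omega_p\sim Y_*/2$. For large $\Omega$ a stable false lock exists for every $\omega$, including $\omega=0$. Thus the pull-in range would be empty if all initial filter states were admitted.*

*(ii) For the lead-lag filter, the classical formula $\omega_p\sim2\big(aK_{\rm vco}\overline{v^2}\big)^{1/2}$ holds if and only if $K_{\rm vco}=o(\Omega^{2r/(r+1)})$.*

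*Proof.* (i) Use $\rho(\infty)=1/2$, Theorem 2, and the fact that (1) does not contain $\omega$ when $\lambda=0$.

(ii) Since $K_{\rm vco}\sim b/\lambda$, the classical value is asymptotic to $2\sqrt\gamma\,Y_*$. By (8) and continuity, $\rho(\gamma)/(2\sqrt\gamma)\to1$ if and only if $\gamma\to0$. ∎

## V. STANDARD WAVEFORMS

For square, triangular and sawtooth waveforms, (5) holds without a remainder. If each waveform is square or triangular, then $|q-p|^rV_{p,q}$ is a translate of $v$ when $p$ and $q$ are both odd, and is zero otherwise. Hence $C=2^{-r}\max|v|$. For two sawtooth waveforms it is a translate of $v$ for all $p,q$, so $C=\max|v|$. Assumptions (A1), (A2) hold in all these cases. For unit amplitudes we obtain:

| Waveforms | $r$ | $\overline{v^2}$ | $C$ | $Y_*$ |
|---|---|---|---|---|
| square, square | 2 | $1/3$ | $1/4$ | $(4a\Omega^2/3)^{1/3}$ |
| sawtooth, sawtooth | 2 | $1/45$ | $1/3$ | $(a\Omega^2/15)^{1/3}$ |
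| square, triangular | 3 | $2/15$ | $1/16$ | $(32a\Omega^3/15)^{1/4}$ |
| triangular, triangular | 4 | $17/315$ | $1/48$ | $(272a\Omega^4/105)^{1/5}$ |

In particular, the XOR loop with a PI filter has

$$\omega_p\sim\big(a\Omega^2/6\big)^{1/3}.$$

For $a=10^{-4}\Omega$ this leading term is about $0.026\,\Omega$, and $Y_*$ corresponds to the ratio $37:39$. These figures indicate the scale only, since Theorem 1 gives no error bound at finite $\Omega$.

Formula (9) is not monotone in the DC gain. Take $r=2$ and $\gamma=1/4$. The inequality $s+\gamma(1/s-s^2)>0.9$ is equivalent to $1-3.6s+4s^2-s^3>0$. On $(0,1.8]$ this cubic has its minimum at $s=(8-\sqrt{20.8})/6$, where it exceeds $0.06$. Therefore $\rho(1/4)\ge0.9$. In the sense of Definition 2, a suitable lead-lag filter has asymptotically at least $1.8$ times the pull-in range of the PI filter with the same $a$ and $b$.

## VI. CONCLUSIONS

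For second-order high-gain PLLs with waveforms satisfying (A1), (A2), the leading term of the signal-space pull-in frequency has been found as the carrier frequency tends to infinity. The classical baseband formula is correct while the DC gain is $o(\Omega^{2r/(r+1)})$. At larger gains the range is determined by stable false locks at fractional harmonics, which the baseband model does not contain.

## APPENDIX A: THE MEAN PD OUTPUT

Throughout the appendices, $c$ denotes positive constants that do not depend on $\Omega,\lambda,\omega$ or the solution. Since $g$ has bounded variation, the following first-order averaging estimate holds.

**(Av)** If $\theta$ varies by at most $\varepsilon$ during a carrier period $2\pi/\Omega$, then the mean of $u-v(\theta)$ over that period is $O(\varepsilon)$.

### A. Comparison of two VCO phases

**Lemma 2.** *Let $\varphi_0,\varphi_1$ be continuous and piecewise smooth on $[t',t'']$, with derivatives bounded below by a positive constant. Put $\varphi_\mu=(1-\mu)\varphi_0+\mu\varphi_1$. For any bounded piecewise continuous $H$,*

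$$\int_{t'}^{t''}H\,[g(\varphi_1)-g(\varphi_0)]\,dt=\int_0^1d\mu\int_{\varphi_\mu(t')}^{\varphi_\mu(t'')}\frac{H\,(\varphi_1-\varphi_0)}{\dot\varphi_\mu}\bigg|_{t=\varphi_\mu^{-1}(\phi)}dg(\phi).$$

*Proof.* Extend $H$ by zero and extend the phases linearly with positive slopes. Let $g$ first be a unit step at $\phi$, and put $t_\mu=\varphi_\mu^{-1}(\phi)$. The left side is $\int_{t_1}^{t_0}H\,dt$. Since $dt_\mu/d\mu=-(\varphi_1-\varphi_0)/\dot\varphi_\mu$, the identity is the substitution $t=t_\mu$. The general case follows by integration against $dg(\phi)$. ∎

### B. The pull-in voltage

Fix a level $Y\ne0$ and put $\nu=Y/\Omega$ and $\tau=Yt$. For a compactly supported, piecewise smooth probability density $w$, write

$$[H]_w=\int w(\tau)H(\tau/Y)\,d\tau,\qquad \hat w(z)=\int w(\tau)e^{iz\tau}\,d\tau .$$

We compare a solution of (1) with a VCO running at constant frequency:

$$\varphi^0(t)=\varphi(0)+(\Omega-Y)t,\qquad u^0=f(\psi)g(\varphi^0),\qquad \eta=y(0)-Y .$$

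**Lemma 3.** *Suppose that $\hat w$ vanishes at all nonzero integers. Let $|Y|\to\infty$ and $\nu\to0$. Then, uniformly over parameters and solutions with $\lambda(|\omega|+|Y|)\le1$ and $|\eta|\le2$,*

$$[u]_w=[u^0]_w+\frac1Y\Big(\sigma+\eta\int\tau\,w(\tau)\,v'(\theta(0)+\tau)\,d\tau+o(1)\Big).\tag{10}$$

*If $\hat w'$ also vanishes at the nonzero integers, the integral in (10) is zero.*

*Proof.* We work on a fixed bounded interval of $\tau$. There $\dot y=O(1)$, so $y=Y+\eta+O(1/|Y|)$. The deviation $\delta=\varphi^0-\varphi=\theta-\theta(0)-\tau$ satisfies

$$\dot\delta=y-Y-au=O(1),\qquad \delta=O(1/|Y|).\tag{11}$$

During a carrier period $\theta$ varies by $O(|\nu|)$. Hence (Av) gives, uniformly,

$$Y\delta=\xi(\tau)+o(1),\qquad \xi(\tau)=\eta\tau+\xi_0(\tau),\qquad \xi_0(\tau)=-a\int_0^\tau v(\theta(0)+\tau')\,d\tau' .$$

Apply Lemma 2 with $\varphi_\mu=\varphi^0-\mu\delta$ and $H=|Y|w(Yt)f(\psi)$:

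$$Y\big([u]_w-[u^0]_w\big)=-\int_0^1d\mu\int\frac{|Y|}{\dot\varphi_\mu}\,w(\tau)\,(Y\delta)\,f(\psi)\,dg(\phi).$$

Here $|Y|/\dot\varphi_\mu=|\nu|(1+o(1))$. Write $\phi=\phi'+2\pi j$ with $\phi'\in[0,2\pi)$, and fix $\mu$ and $\phi'$. The values $\tau_j$ at which $\varphi_\mu=\phi'+2\pi j$ have spacing $2\pi|\nu|(1+o(1))$. At these values

$$\psi\equiv\phi'+\theta(0)+\tau_j+O(1/|Y|)\pmod{2\pi}.$$

Dropping the term $O(1/|Y|)$ changes the sum over $j$ by $O(|\nu|+1/|Y|)$, because only $O(1+1/|Y\nu|)$ of the arguments are that close to a jump of $f$. What remains is a Riemann sum for a function of uniformly bounded variation. It equals

$$\frac1{2\pi}\int w(\tau)\,\xi(\tau)\,f(\phi'+\theta(0)+\tau)\,d\tau+o(1),$$

uniformly in $\mu$ and $\phi'$. Integrating against $-dg(\phi')$ and using (2), we get

$$Y\big([u]_w-[u^0]_w\big)=\int w(\tau)\,\xi(\tau)\,v'(\theta(0)+\tau)\,d\tau+o(1).$$

The $2\pi$-periodization of $w$ is constant, and $\xi_0$ is periodic. So $\xi_0$ contributes the mean value $\overline{\xi_0v'}=-\overline{\xi_0'v}=\sigma$. Under the last hypothesis the periodization of $\tau w(\tau)$ is also constant, and the integral in (10) vanishes because $v'$ has zero mean. ∎

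### C. The resonant voltage

**Lemma 4.** *For every $\varepsilon>0$ there is a smooth, compactly supported probability density $w$, with $\hat w=\hat w'=0$ at the nonzero integers, such that for all sufficiently small $\nu\ne0$ and all initial phases*

$$\operatorname{sgn}(\nu)\,[u^0]_w\ge-(C+\varepsilon)|\nu|^r,\qquad \big|[u^0]_w\big|\le c|\nu|^r .$$

*Proof.* Let $w_1$ be the convolution of a smooth compactly supported probability density with two copies of the uniform density on $[0,2\pi]$. For a large integer $L$, put $N=L^3$ and $w(\tau)=w_1(\tau/N)/N$. Then $\hat w$ has the required zeros, and $|\hat w(z)|\le c(1+N|z|)^{-r-2}$. In this proof $c$ does not depend on $L$.

The Fourier series of $f$ and $g$ converge in $L^2$, so

$$[u^0]_w=\sum_{k,n}f_{n-k}\,g_{-n}\,e^{i((n-k)\psi(0)-n\varphi(0))}\,\hat w(z),\qquad z=n-\frac k\nu .\tag{12}$$

The terms with $k=0$ vanish, since $f_0g_0=0$ and $\hat w(n)=0$ for $n\ne0$. For $k\ne0$ and $|\nu|\le1/2$ we have

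$$|k/\nu|\le(1+|n|)(1+|z|),\qquad |k/\nu|\le2(1+|n-k|)(1+|z|).$$

By (5), the modulus of the $(k,n)$ term is therefore at most

$$c\,|\nu/k|^r\,(1+N|z|)^{-2}.$$

This proves absolute convergence of (12) and the second estimate.

Call a term *principal* if $0<|k|\le L$ and $|z|<1/(2L^2)$. The moduli of all other terms sum to at most $c|\nu|^r(L^{-1}+L^4N^{-2})\le c|\nu|^r/L$. If there are no principal terms, the first estimate follows for large $L$.

Otherwise, the ratios $n/k$ of two principal terms differ by less than $1/L^2$, so they are equal. Write the common ratio as $q/d$ in lowest terms with $q>0$, and put $p=q-d$. Then $1-p/q=d/q=\nu(1+O(\nu))$, and in particular $p>0$ for small $\nu$. The terms $(k,n)=j(d,q)$, $j\ne0$, include all the principal ones, and by (3) their sum is $[v_{p,q}(p\psi-q\varphi^0)]_w$. Since $w\ge0$, Lemma 1(ii) and (4) give

$$\operatorname{sgn}(\nu)\,[u^0]_w\ge-\big(C+o(1)+c/L\big)|\nu|^r .$$

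It remains to choose $L$ with $c/L<\varepsilon/2$. ∎

## APPENDIX B: PROOF OF THEOREM 1

By (6), (8) and the positivity of $\rho$,

$$R_0\to\infty,\qquad R_0\le Y_*=o(\Omega),\qquad \lambda R_0\le2\sqrt{b\sigma\lambda}\to0 .\tag{13}$$

### A. One-way levels

Take $w$ from Lemma 4 and a level $Y$ with $|Y|$ large, $|\nu|$ small and $\lambda(|\omega|+|Y|)\le1$. Put

$$\tilde y(t)=\int w(\tau)\,y(t+\tau/Y)\,d\tau .$$

At any instant when $|y-Y|\le2$, we may take that instant as the time origin and apply Lemma 3. This gives $|\tilde y-y|\le1/8$ and

$$\frac1b\,\dot{\tilde y}=\frac\lambda b\,(\omega-\tilde y)-\frac{\sigma+o(1)}Y-[u^0]_w .\tag{14}$$

Call $Y$ a *downward level* if the right side of (14) is bounded above by a negative constant throughout the strip $|y-Y|\le2$. During one stay in such a strip, $y$ cannot increase by more than $1/4$, and the stay is finite. Hence $y(t_0)\le Y+1$ implies $y(t)<Y+2$ for all $t\ge t_0$. If the solution exists for all $t\ge t_0$, it also implies $y(t)\le Y-1$ for all large $t$. *Upward levels* are defined symmetrically.

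### B. Descent to a bounded beat frequency

Fix $\kappa\in(0,1)$ and put $R=\kappa^2R_0$. Let $|\omega|\le R$ and $|x(0)|\le R$, so that $|y(0)|\le2R$.

For $0<|Y|\le2R$, the number $s=|Y|/(\kappa Y_*)$ satisfies $s/2<\rho(\gamma)$. By (7),

$$\frac1s-s^r\ge\frac{\rho(\gamma)-s}{\gamma}.$$

This also holds for $\gamma=\infty$, because then $s<1$. Multiplying by $\kappa\sigma/Y_*$ and using (6), we obtain

$$\frac{\kappa^2\sigma}{|Y|}-\kappa^{1-r}C|\nu|^r\ge\frac\lambda b\,\big(\kappa R_0-|Y|\big).\tag{15}$$

In Lemma 4 choose $\varepsilon$ with $C+\varepsilon=\kappa^{1-r}C$. By (13) and Lemma 3, there is a fixed $M$ such that, for large $\Omega$ and small $\lambda$, the term $o(1)$ in (14) has modulus at most $(1-\kappa)\sigma$ whenever $M\le|Y|\le2R$. We may also assume $R+3\le\kappa R_0$. For these levels, (14) and (15) give

$$\frac{\operatorname{sgn}Y}{b}\,\dot{\tilde y}\le\frac\lambda b\,\big(R+3-|Y|\big)-\frac{\kappa\sigma}{|Y|}+\kappa^{1-r}C|\nu|^r\le-\frac{(\kappa-\kappa^2)\sigma}{|Y|}.$$

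So all levels in $[M,2R]$ are downward, and all levels in $[-2R,-M]$ are upward. It follows that $|y|<2R+2$ for all $t\ge0$. Using the levels $\pm2R,\pm(2R-1),\dots$ in turn, we get $|y(t)|\le M$ for all large $t$.

### C. Convergence to a locked state

**Lemma 5.** *For every $M$ there is $\varepsilon_0>0$ with the following property. If $1/\Omega$, $\lambda$ and $\lambda|\omega|$ are at most $\varepsilon_0$, then every solution of (1) with $|y(t)|\le M$ for all $t\ge0$ acquires lock.*

*Proof.* Write $Z=(\theta,y)$, and let $\Phi$ be the time-one map of the baseband PI system

$$\dot\theta=y-av(\theta),\qquad \dot y=-bv(\theta).\tag{16}$$

By (Av) and Gronwall's inequality, on each unit time interval $Z$ stays within $c\varepsilon_0$ of the solution of (16) with the same initial point.

*Step 1: localization.* We use the classical Lyapunov function (see [9])

$$E=\frac{y^2}{2}+b\int_0^\theta v$$

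and a standard argument for gradient-like systems [16]. The function $E$ is periodic in $\theta$, and $\dot E=-abv^2$ along (16). By (A2), system (16) has finitely many equilibria on the cylinder, and $E\circ\Phi<E$ at every other point.

Let $U$ be the open $\delta_0$-neighbourhood of the equilibria, and let $\mathcal K$ be the compact part $|y|\le M$ of the cylinder. On $\mathcal K\setminus U$ we have $E\circ\Phi\le E-3c_0$ for some $c_0>0$. Choose finitely many numbers $E_j$, none of which is the value of $E$ at an equilibrium, such that every subinterval of $E(\mathcal K)$ of length $c_0$ contains one. By compactness,

$$\max\{E(\Phi Z):Z\in\mathcal K,\ E(Z)\le E_j\}<E_j .$$

For small $\varepsilon_0$, the sequence $E(Z(n))$ therefore never passes any $E_j$ upward. It passes at least one downward whenever $Z(n)\notin U$. Hence $Z(n)\in U$ for all large $n$. If $\delta_0$ and $\varepsilon_0$ are small, $Z(t)$ eventually stays within $c(\delta_0+\varepsilon_0)$ of a single equilibrium $(\theta_*,0)\in\mathbb R^2$.

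*Step 2: convergence.* Put $h=2\pi/\Omega$ and $\Delta(t)=Z(t+h)-Z(t)$, with components $\Delta_\theta,\Delta_y$. Fix a point $\phi_*$ that is not a break point of $g$. Choose late instants $t_n=t_0+nh$ with $\psi(t_n)-\theta_*\equiv\phi_*\pmod{2\pi}$. We have

$$\dot\Delta_\theta=\Delta_y-a\,\Delta u,\qquad \dot\Delta_y=-\lambda\Delta_y-b\,\Delta u,$$

where $\Delta u=f(\psi)[g(\psi-\theta-\Delta_\theta)-g(\psi-\theta)]$. By Lemma 2, the integral of $\Delta u$ over any subinterval of $[t_n,t_{n+1}]$ has modulus at most $ch\max|\Delta_\theta|$. Consequently $|\Delta(t)-\Delta(t_n)|\le ch|\Delta(t_n)|$ on $[t_n,t_{n+1}]$.

Now apply Lemma 2 on the whole period. Here $1/\dot\varphi_\mu=\frac h{2\pi}(1+O(h))$. By (A2), $f(\cdot+\theta_*)$ is continuous at $|dg|$-almost every point, and the endpoints of integration are close to $\phi_*$ modulo $2\pi$. Dominated convergence and (2) yield

$$\int_{t_n}^{t_{n+1}}\Delta u\,dt=hk\,\Delta_\theta(t_n)+o(1)\,h|\Delta(t_n)|,\qquad k=v'(\theta_*)\ne0,$$

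where $o(1)\to0$ uniformly as $\delta_0,\varepsilon_0\to0$. Thus

$$\Delta(t_{n+1})=(I+hA)\Delta(t_n)+o(1)\,h|\Delta(t_n)|,\qquad A=\begin{pmatrix}-ak&1\\-bk&0\end{pmatrix}.$$

Consider the form $G(\Delta)=bk\Delta_\theta^2+\Delta_y^2-2c_1\Delta_\theta\Delta_y$. Its derivative along $\dot\Delta=A\Delta$ is

$$-2abk^2\Delta_\theta^2-2c_1\big(\Delta_y^2-ak\Delta_\theta\Delta_y-bk\Delta_\theta^2\big),$$

which is negative definite for small $c_1>0$. Choose first $\delta_0$ and then $\varepsilon_0$ small. The numbers $G_n=G(\Delta(t_n))$ then satisfy

$$G_{n+1}\le G_n-c_2h|\Delta(t_n)|^2,\qquad c_2>0 .$$

They are bounded, so $\Delta(t_n)\to0$ and $G_n$ decreases to $0$. Therefore $c_2h|\Delta(t_n)|^2\le G_n\le c|\Delta(t_n)|^2$, and $G_n$ and $\Delta(t_n)$ decay geometrically. Hence $Z(t+nh)$ converges uniformly to an $h$-periodic solution. ∎

By (13), Lemma 5 applies to the solutions of part B. Thus $\omega_p\ge\kappa^2R_0$ for large $\Omega$ and small $\lambda$. Since $\kappa<1$ is arbitrary, $\liminf\omega_p/R_0\ge1$.

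### D. The upper bound

Passing to subsequences, we may assume that $\gamma$ is bounded away from zero or tends to zero. In the first case Theorem 2 gives $\limsup\omega_p/R_0\le1$.

Let $\gamma\to0$, and put $Y_1=\sqrt{b\sigma/\lambda}=\sqrt\gamma\,Y_*$. Then $R_0\sim2Y_1$. Take $\omega=(2+\varepsilon)Y_1$ with $0<\varepsilon<1$. At the levels $Y=sY_1$, $s\in\{1,4\}$, Lemma 4 gives $[u^0]_w=O(\nu^r)=o(1/Y_1)$. So (14) becomes

$$\frac1b\,\dot{\tilde y}=\frac{\sigma}{Y_1}\Big(2+\varepsilon-s-\frac1s+o(1)\Big).$$

The level $Y_1$ is upward and the level $4Y_1$ is downward. A solution with $x(0)=0$ therefore stays in $Y_1-2<y<4Y_1+2$, and its phase error is unbounded. Hence $\omega_p\le(2+\varepsilon)Y_1$. Since $\varepsilon$ is arbitrary, (9) follows. ∎

## APPENDIX C: PROOF OF THEOREM 2

It suffices to treat sequences with $\Omega\to\infty$ and $\gamma\to\gamma_\infty\in(0,\infty]$. Put $\rho_\infty=\rho(\gamma_\infty)$, so that $R_0\sim\rho_\infty Y_*$.

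### A. Choice of the resonance

For a scaled beat frequency $s>0$ and a scaled frequency error $\varpi$, define

$$\ell(s,\varpi)=s^{-r}\Big(\frac{\varpi-s}{\gamma_\infty}-\frac1s\Big).$$

There is $s_0\in(0,2\rho_\infty]$ with $\ell(s_0,\rho_\infty)=-1$. If $\gamma_\infty=\infty$, take $s_0=1$. Otherwise take a minimizer in (7). At a minimizer the second entry of the maximum is at least the first, since otherwise a smaller $s$ would lower the maximum. So the second entry equals $\rho_\infty$, as required.

Now increase $\varpi$ slightly if $\gamma_\infty<\infty$, and increase $s$ slightly if $\gamma_\infty=\infty$. We find $\varepsilon_1\in(0,1)$ such that every number in $(-1,-1+\varepsilon_1)$ equals $\ell(s,\varpi)$ for some pair with

$$|\varpi|<(1+\varepsilon/2)\rho_\infty,\qquad |\varpi-s|<(1+\varepsilon/2)\rho_\infty .\tag{17}$$

By (4), there is a coprime pair $p_0\ne q_0$ such that, with $V=V_{p_0,q_0}$, $d=q_0-p_0$ and $\varsigma=\operatorname{sgn}d$,

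$$-C\le\min(\varsigma V)<-(1-\varepsilon_1)C .$$

The function $V$ is continuous, periodic and piecewise polynomial, with zero mean. All but finitely many of its intermediate values are therefore attained with positive slope outside $\Sigma_{p_0,q_0}$. Choose $\chi_0\notin\Sigma_{p_0,q_0}$ and a pair $(s,\varpi)$ satisfying (17) such that

$$V'(\chi_0)>0,\qquad \varsigma V(\chi_0)=C\,\ell(s,\varpi).$$

Fix $\delta_1>0$ so that the interval $\mathcal I=[\chi_0-2\delta_1,\chi_0+2\delta_1]$ does not meet $\Sigma_{p_0,q_0}$ and $V'>0$ on $\mathcal I$.

Use Lemma 1(iii) to choose $p,q$ with $q-p=d$ and $Y:=\Omega d/q\sim\varsigma sY_*$. For large $\Omega$, the interval $\mathcal I$ does not meet $\Sigma_{p,q}$. By Lemma 1(ii), with $\nu=d/q$,

$$|\nu|^{-r}v_{p,q}\to V\quad\text{in }C^1(\mathcal I).\tag{18}$$

Put $\omega=\varsigma\varpi Y_*$ and $T=2\pi q/\Omega=2\pi d/Y$. From (6) we have $|\nu|^r\sim s^r\sigma/(CY_*)$. Hence

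$$T\asymp\frac1{|Y|}\asymp|\nu|^r\asymp q^{-r},\qquad \lambda=O(T^2),\tag{19}$$

$$\frac\lambda b(\omega-Y)-\frac\sigma Y=|\nu|^r\big(V(\chi_0)+o(1)\big).\tag{20}$$

### B. Existence

Fix $\psi(0)$, and use $\chi=p\psi(0)-q\varphi(0)$ and $\eta=y(0)-Y$ as coordinates of the initial point. Consider the rectangle $|\chi-\chi_0|\le\delta_1$, $|\eta|\le\eta_0$, where $\eta_0\le1$.

Apply Lemma 3 with $w$ equal to the uniform density between $0$ and $2\pi d$. Then $[\,\cdot\,]_w$ is the mean over $0\le t\le T$, and $[u^0]_w=v_{p,q}(\chi)$. Integrating (1) and using (18)–(20), we get

$$\theta(T)-\theta(0)-2\pi d=T\,\big(\eta+o(1)\big),$$

$$y(T)-y(0)=bT|\nu|^r\,\big(V(\chi_0)-V(\chi)+O(|\eta|)+o(1)\big).$$

Fix $\eta_0$ small and let $\Omega$ be large. The first expression has opposite signs on the sides $\eta=\pm\eta_0$, and the second has opposite signs on the sides $\chi=\chi_0\pm\delta_1$. By the Poincaré–Miranda theorem [17], two continuous functions with this property have a common zero in the rectangle.

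This zero is a $p:q$ false lock. On it $x=\omega-Y+O(1)$, so (17) gives the required bounds on $\omega$ and $x$.

### C. Stability

By (11) and (19), along the false lock

$$\chi(t):=p\psi-q\varphi=\chi+q\delta(t)=\chi+O(qT)\in\mathcal I .$$

Since $\mathcal I$ does not meet $\Sigma_{p,q}$, the two phases never pass break points at the same instant. All crossings are transversal. The period map, based at an instant without a crossing, is therefore $C^1$ near its fixed point.

Its derivative is the monodromy matrix of the variational equation

$$d\zeta=\begin{pmatrix}0&1\\0&-\lambda\end{pmatrix}\zeta\,dt-\begin{pmatrix}a\\b\end{pmatrix}\zeta_1(t-0)\,dm,\qquad dm=-\frac{f(\psi)\,dg(\varphi)}{\dot\varphi(t-0)} .$$

The atoms of $m$ appear because a perturbation $\zeta_1$ of $\theta$ delays a jump of $g$ by $\zeta_1/\dot\varphi(t-0)$. The total variation of $m$ over a period is $O(p/\Omega)=O(T)$. So the monodromy matrix is $I+T\Lambda$, where

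$$\Lambda=\begin{pmatrix}-aD&1\\-bD&0\end{pmatrix}+O(T),\qquad D=\frac1T\int dm ,$$

and the integral is over one period. By (11), $T\dot\varphi=2\pi p\,(1+O(1/\Omega))$. Thus

$$D=-\frac1{2\pi p}\int f\Big(\frac{q\varphi+\chi(t)}p\Big)\,dg(\varphi)+O(1/\Omega),$$

where $\varphi$ runs over an interval of length $2\pi p$.

Replacing $\chi(t)$ by $\chi$ moves the argument of $f$ by $O(T)$. This changes $f$ by $O(T)$ unless a jump of $f$ lies between the two arguments. The exceptional values of $\varphi$ have total length $O(qT)$. They include no jump of $g$, since otherwise a point of $\Sigma_{p,q}$ would lie between $\chi$ and $\chi(t)$. Their $|dg|$-measure is therefore $O(qT)$ as well. Comparing with the derivative of (3), we obtain

$$D=-\frac1{2\pi p}\int f\Big(\frac{q\varphi+\chi}p\Big)\,dg(\varphi)+O(T)=q\,v_{p,q}'(\chi)+O(T).$$

By (18) and (19), $D$ is positive and of order $q^{1-r}$. In particular $D\to0$ and $T=o(D)$, so

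$$\operatorname{tr}\Lambda=-aD\,(1+o(1)),\qquad \det\Lambda=bD\,(1+o(1)).$$

The eigenvalues of $\Lambda$ are therefore nonreal, and the squared modulus of both multipliers is

$$1+T\operatorname{tr}\Lambda+T^2\det\Lambda=1-aTD\,(1+o(1))<1 .$$

The false lock is exponentially stable. ∎

## REFERENCES

[1] F. Tricomi. Integrazione di un'equazione differenziale presentatasi in elettrotecnica. *Ann. R. Scuola Norm. Sup. Pisa*, 2:1–20, 1933.

[2] A. Viterbi. *Principles of Coherent Communication*. McGraw-Hill, 1966.

[3] F.M. Gardner. *Phaselock Techniques*, 3rd edition. Wiley, 2005.

[4] G.A. Leonov, N.V. Kuznetsov, M.V. Yuldashev, R.V. Yuldashev. Hold-in, pull-in, and lock-in ranges of PLL circuits: rigorous mathematical definitions and limitations of classical theory. *IEEE Trans. Circuits Syst. I*, 62(10):2454–2464, 2015.

[5] M.V. Kapranov. The lock-in band of a phase locked loop. *Radiotekhnika*, 11(12):37–52, 1956 (in Russian).

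[6] N.A. Gubar'. Investigation of a piecewise linear dynamical system with three parameters. *J. Appl. Math. Mech.*, 25(6), 1961.

[7] N.V. Kuznetsov, M.Y. Lobachev, T.N. Mokaev. Hidden boundary of global stability in a counterexample to the Kapranov conjecture on the pull-in range. *Dokl. RAN. Mat. Inform. Prots. Upr.*, 512:69–77, 2023 (in Russian).

[8] M.V. Blagov, N.V. Kuznetsov, M.Y. Lobachev, M.V. Yuldashev, R.V. Yuldashev. The conservative lock-in range for PLL with lead-lag filter and triangular phase detector characteristic. arXiv:2112.01602, 2021.

[9] N.V. Kuznetsov, D.G. Arseniev, M.V. Blagov, M.Y. Lobachev, Z. Wei, M.V. Yuldashev, R.V. Yuldashev. The Gardner problem and cycle slipping bifurcation for type 2 phase-locked loops. arXiv:2112.01604, 2021.

[10] D. Richman. Color-carrier reference phase synchronization accuracy in NTSC color television. *Proc. IRE*, 42(1):106–133, 1954.

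[11] U. Mengali. Acquisition behavior of generalized tracking systems in the absence of noise. *IEEE Trans. Commun.*, 21(7):820–826, 1973.

[12] G.A. Leonov, N.V. Kuznetsov, M.V. Yuldashev, R.V. Yuldashev. Analytical method for computation of phase-detector characteristic. *IEEE Trans. Circuits Syst. II*, 59(10), 2012.

[13] N.V. Kuznetsov, O.A. Kuznetsova, G.A. Leonov, P. Neittaanmäki, M.V. Yuldashev, R.V. Yuldashev. Limitations of the classical phase-locked loop analysis. *Proc. IEEE ISCAS*, pages 533–536, 2015.

[14] D.H. Wolaver. *Phase-Locked Loop Circuit Design*. Prentice Hall, 1991.

[15] A.I. Neishtadt. Averaging, passage through resonances, and capture into resonance in two-frequency systems. *Russian Math. Surveys*, 69(5):771–843, 2014.

[16] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[17] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104(6):545–550, 1997.
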